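# Differentially private counts that serve every analyst

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who computes a ratio from published noisy counts cannot use a mechanism designed for her question. Shoham and Ligett [17] found that she nevertheless does well in numerical comparisons with several such mechanisms. This paper determines how much privacy budget the publisher must spend for her to lose nothing against any of them. We show that one release of $k$ counts can be post-processed into the exact output distribution of every $\varepsilon$-differentially private mechanism. For all $k$ and $\varepsilon$, the least budget for which this is possible is $-\ln(1-\tanh(\varepsilon/2)^{2/(k+2)})$, up to an absolute constant factor. For fixed $k$ and small $\varepsilon$ this is of order $\varepsilon^{2/(k+2)}$. Discrete Laplace noise with budget $\lambda$ has the same property if and only if $\tanh(\lambda/2)^{2k}\ge\tanh(\varepsilon/2)$. It is therefore always within an additive $\ln 8$ of optimal, but polynomially suboptimal for small $\varepsilon$. If the analyst only needs to match every private test of a ratio, Laplace-noised counts require budget $\Theta(\varepsilon^{3/5})$, and the best release requires $\varepsilon^{3/4}$ up to logarithmic factors.

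## 1 Introduction

Statistical agencies that adopt differential privacy (DP) [8] typically publish a table of noisy counts once, before they know how it will be used. Analysts then compute ratios, odds ratios and test statistics from the table. An analyst with access to the raw data could instead have chosen among all private mechanisms, including those tailored to her statistic, her loss and her prior knowledge.

Shoham and Ligett [17] examined this gap between a consumer and a producer of private statistics for a ratio of two counts. They compared the ratio of Laplace-noised counts with smooth sensitivity, propose-test-release and a perturbed log-ratio, and found the simple method competitive. Such a comparison covers only the mechanisms and accuracy measures that were tried. We ask for a guarantee that covers all of them. What is the least budget $\lambda$ with which one release leaves every consumer as well off as a producer with budget $\varepsilon$?

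We answer this question for two standards. Under the stronger one, the consumer must reproduce the exact output distribution of any $\varepsilon$-DP mechanism on every dataset. She then inherits its accuracy, bias, power and coverage at every sample size. Under the weaker one, she must match any $\varepsilon$-DP test of whether a ratio exceeds a threshold. For fixed $k$ and small $\varepsilon$, the necessary and sufficient budgets have the following orders.

| Release | All tests of a ratio | All mechanisms on 2 counts | All mechanisms on $k$ counts |
|---|---|---|---|
| Discrete Laplace counts (Section 3) | $\varepsilon^{3/5}$ | $\varepsilon^{1/4}$ | $\varepsilon^{1/(2k)}$ |
| Best possible (Section 4) | $\varepsilon^{3/4}$, up to logarithms | $\varepsilon^{1/2}$ | $\varepsilon^{2/(k+2)}$ |

Thus no constant multiple of $\varepsilon$ suffices, even for a single ratio, and adding Laplace noise to each count gives a suboptimal exponent. Our main result (Theorem 4.1) identifies the optimal budget for all $k$ and $\varepsilon$, with constants that depend on neither. The release that attains it attaches noise to the edges between neighboring datasets.

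At moderate budgets the results support current practice (Section 5). For example, two counts published with discrete Laplace noise at budget $2.35$ let any number of analysts each simulate a $1$-DP mechanism of her choice.

### 1.1 Related work

Our question comes from the consumer's perspective on ratio statistics developed in [17, 18]. For one count, Ghosh, Roughgarden and Sundararajan [12] and Gupte and Sundararajan [13] showed that discrete Laplace noise is optimal for all consumers with monotone losses, with no extra budget. Awan and Slavković [1] obtained uniformly most powerful tests in that setting. Brenner and Nissim [4] proved that universal optimality is impossible for two counts, and asked for a useful relaxation. Fernandes et al. [11] extended this study to metric privacy. We keep the requirement of losing nothing, strengthen it to dominance in the sense of Blackwell [3], and relax the budget.

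Two works are closest to ours. Gupte and Sundararajan [13, Theorem 2] characterize the mechanisms derivable from one noisy count, and the case $k=1$ of our Theorem 3.1 is essentially a consequence of their criterion. Hillebrand et al. [15], following Calmon et al. [5], invert discrete Laplace noise in any dimension to obtain unbiased estimators. They also show that it simulates the continuous Laplace and staircase mechanisms. We use their inversion formula and determine when it gives a valid sampler for every private mechanism. To our knowledge, the optimal budget over all releases has not been determined before, even for $k=1$, and the results for ratios are new.

Several of our tools have precedents. Noise on the edges of a neighbor graph appears in Haney, Machanavajjhala and Ding [14]. Simulating a private mechanism from samples of a reference distribution appears in Bassily and Smith [2]. Lower bounds by random signs are familiar from local privacy [7]. We also use the binary tree mechanism [6, 9] and an affine sandwich argument as in Nikodem and Wąsowicz [16].

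## 2 Preliminaries

### 2.1 Counts and ratios

A dataset is a vector of counts $x\in\mathbb N^k$, where $\mathbb N=\{0,1,\dots\}$. For $k=2$ we write $x=(X,Y)$, and the ratio of interest is $X/Y$. We write $|\cdot|$ for the $\ell_1$ norm, $e_i$ for the unit vectors, and $\operatorname{clip}$ for projection onto $[-1,1]$.

Lipschitz constants refer to the $\ell_1$ norm. We use the standard fact that a real Lipschitz function on a subset of $\mathbb R^k$ extends to $\mathbb R^k$ with the same constant. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

### 2.2 Differential privacy

Datasets are neighbors, written $x\sim x'$, if $|x-x'|=1$. This models adding or removing a person in a table with $k$ cells. It also models changing one person's outcome when there are $k$ groups of public size, as for the relative risk.

**Definition 2.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(x)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in E)+\delta$ for all $x\sim x'$ and measurable $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

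We use composition, post-processing, group privacy and the Laplace mechanism as in [10]. Output spaces are arbitrary. An $\varepsilon$-DP mechanism has positive densities $m_x$ with respect to the law of $\mathcal M(0)$. After a change on a null set, they satisfy $m_x(y)\le e^{\varepsilon|x-x'|}m_{x'}(y)$ for all $x,x',y$.

Projecting each coordinate extends an $\varepsilon$-DP mechanism from $\mathbb N^k$, or from a box, to $\mathbb Z^k$. Our upper bounds use this extension, so they also hold for bounded counts. Our lower bounds are stated for $\mathbb N^k$.

### 2.3 Properties of the release

We reserve $\lambda$ for the budget of the published release $\mathcal U$, and $\varepsilon$ for the budget of its competitors.

**Definition 2.2 (Universality).** A release $\mathcal U$ *simulates* $\mathcal M$ if there is a randomized map $R$ such that $R(\mathcal U(x))$ has the law of $\mathcal M(x)$ for every $x$. It is *$\varepsilon$-universal* if it simulates every $\varepsilon$-DP mechanism on $\mathbb N^k$. We let $\Lambda_k(\varepsilon)$ be the infimum of those $\lambda$ for which a $\lambda$-DP, $\varepsilon$-universal release exists.

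Several analysts may run their simulations on the same release. Each output then has the correct law, although the outputs are generally dependent.

A test is a function $\varphi:\mathbb N^2\to[0,1]$ giving the probability of rejection. It is $\varepsilon$-DP if $\varphi$ and $1-\varphi$ each change by a factor of at most $e^\varepsilon$ between neighbors.

**Definition 2.3 (Universality for ratios).** A release $\mathcal U$ on $\mathbb N^2$ is *$\varepsilon$-ratio-universal* if, for every $t>0$ and every $\varepsilon$-DP test $\varphi$, there is a $[0,1]$-valued function $\psi$ such that $\beta(x)=\mathbb E\,\psi(\mathcal U(x))$ satisfies
$$\beta(x)\le\varphi(x)\ \text{ if } X\le tY,\qquad \beta(x)\ge\varphi(x)\ \text{ if } X>tY. \tag{1}$$
We let $\Lambda_{\rm ratio}(\varepsilon)$ be the corresponding infimum of budgets.

So the consumer errs no more often than the producer on any dataset. Like sample accuracy in [17], this concerns the ratio in the data at hand. It also yields a guarantee for estimation, proved in Appendix D.

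**Claim 2.4.** *Let $\mathcal U$ be $\varepsilon$-ratio-universal. Fix a finitely supported prior on datasets with $X,Y\ge1$, and a loss $\ell(x,\cdot):\mathbb R\to\mathbb R$ that is convex and minimized at $X/Y$. Then some estimator computed from $\mathcal U$ has expected loss at most that of every $\varepsilon$-DP estimator.*

## 3 A consumer of noisy counts

The release *NoisedCounts$_\lambda$* publishes $\widetilde x=x+G$. The coordinates of $G$ are independent, with $\mathbb P(G_i=j)=\tanh(\lambda/2)e^{-\lambda|j|}$ for $j\in\mathbb Z$. It is $\lambda$-DP. By [15, Theorem 10], it simulates the addition of continuous $\mathrm{Lap}(1/\lambda)$ noise to each count, which is the algorithm studied in [17].

Let $\Delta_if(z)=f(z+e_i)-2f(z)+f(z-e_i)$, and put
$$D=\prod_{i=1}^k(I-c_\lambda\Delta_i),\qquad c_\lambda=\frac{e^{-\lambda}}{(1-e^{-\lambda})^2}\le\frac1{\lambda^2}.$$
Theorem 2 of [15] states that, for $f:\mathbb Z^k\to\mathbb R$,
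$$\mathbb E\,(Df)(x+G)=f(x)\qquad\text{whenever }\mathbb E|f(x+G)|<\infty. \tag{2}$$

### 3.1 Simulating every mechanism

**Theorem 3.1 (Exact threshold for noisy counts).** *NoisedCounts$_\lambda$ is $\varepsilon$-universal if and only if*
$$\tanh(\lambda/2)^{2k}\ge\tanh(\varepsilon/2).$$

We write $\lambda_k^{\rm Lap}(\varepsilon)$ for the budget at which equality holds. For fixed $k$, it is of order $\varepsilon^{1/(2k)}$ as $\varepsilon\to0$.

Appendix A.1 contains the proof. Applying $D$ to the densities of a mechanism gives a candidate sampler, whose only possible defect is negative probabilities. We rule these out by matching the negative coefficients of $D$ with positive coefficients at neighboring points. The hardest mechanism to simulate is randomized response on the parity of the total count.

### 3.2 Matching every test of a ratio

An analyst interested only in ratios is served by a smaller budget.

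**Theorem 3.2 (Noisy counts and ratios).** *There are absolute constants $c,C>0$ such that the following holds for all $\varepsilon,\lambda\in(0,1]$. NoisedCounts$_\lambda$ is $\varepsilon$-ratio-universal if $\lambda\ge C\varepsilon^{3/5}$, and it is not if $\lambda\le c\varepsilon^{3/5}$. Both statements also hold for continuous $\mathrm{Lap}(1/\lambda)$ noise.*

The proof is in Appendix A.2. The exponent comes from the integrality of the counts. Consider three lattice points about $s$ apart, on alternating sides of the line $X=tY$. They can be within about $1/s$ of collinear, but no closer. A producer can separate the middle point from the other two by about $\varepsilon s$ in rejection probability. A consumer can achieve about $\lambda/s+\lambda^2s^2$. Her worst scale is $s=\lambda^{-1/3}$, where she needs $\lambda^{5/3}$ to be at least of order $\varepsilon$.

## 4 The best possible release

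We now allow the publisher to use any mechanism. Define
$$\Phi_k(\varepsilon)=-\ln\left(1-\tanh(\varepsilon/2)^{2/(k+2)}\right).$$

**Theorem 4.1 (Optimal budget).** *There is an absolute constant $C$ such that, for all $k\ge1$ and $\varepsilon>0$,*
$$\Phi_k(\varepsilon)\le\Lambda_k(\varepsilon)\le C\,\Phi_k(\varepsilon).$$
*Moreover, $\Lambda_k(\varepsilon)\le\lambda^{\rm Lap}_k(\varepsilon)\le\Phi_k(\varepsilon)+\ln8$.*

In particular, $\Lambda_k(\varepsilon)=\Theta_k(\varepsilon^{2/(k+2)})$ for $\varepsilon\le1$, and $\Lambda_k(\varepsilon)=\varepsilon+\ln k+O(1)$ for $\varepsilon\ge1$. We describe the two ingredients here and give the proofs in Appendix B.

### 4.1 A lower bound for every release

A universal release must simulate randomized response on every predicate of the data. The following lemma limits how well it can do so.

**Lemma 4.2.** *Let $\mathcal U$ be $\lambda$-DP on $\mathbb N^k$. Suppose that for every $\sigma:\mathbb N^k\to\{\pm1\}$ there is a $[-1,1]$-valued function $\psi$ with $\sigma(x)\,\mathbb E\psi(\mathcal U(x))\ge a$ for all $x$. Then $a\le(1-e^{-\lambda})^{(k+2)/2}$.*

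For small $\lambda$, each output is compatible with about $\lambda^{-k}$ datasets, and it distinguishes neighbors with advantage about $\lambda$. For a random predicate these advantages cancel, leaving about $\lambda\cdot\lambda^{k/2}$.

### 4.2 Adding noise to the edges

For $\lambda\le1$, let $r=\lceil32k/\lambda\rceil$ and $B(z)=\{v\in\mathbb Z^k:|v-z|\le2r\}$. The release *NoisedEdges$_\lambda$* has three steps.

1. Compute $\widetilde x=x+G$ as in *NoisedCounts$_\lambda$*.
2. Attach an independent $\xi_{v,i}\sim\mathrm{Lap}(1/\lambda)$ to each edge $\{v,v+e_i\}$ of $\mathbb Z^k$, and set
$$W(v)=\mathbf 1[v=x]+\sum_{i=1}^k\left(\xi_{v-e_i,i}-\xi_{v,i}\right).$$
3. Publish $\widetilde x$ and the restriction of $W$ to $B(\widetilde x)$.

Only finitely many noise variables need to be drawn.

**Claim 4.3.** *NoisedEdges$_\lambda$ is $2\lambda$-DP.*

*Proof.* Replacing $x$ by $x+e_i$ has the same effect on $W$ as adding $1$ to $\xi_{x,i}$. Hence the whole array $W$ is $\lambda$-DP. The release is a function of $W$ and $\widetilde x$, so the claim follows by composition. ∎

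**Theorem 4.4.** *If $\lambda=10^4\,\varepsilon^{2/(k+2)}\le1$, then NoisedEdges$_\lambda$ is $\varepsilon$-universal.*

For a function $g$ supported on $B(\widetilde x)$, the consumer can compute
$$\langle g,W\rangle=\sum_vg(v)W(v)=g(x)+\sum_{v,i}\xi_{v,i}\big(g(v+e_i)-g(v)\big). \tag{3}$$
The noise depends only on the increments of $g$. Likelihood ratios of an $\varepsilon$-DP mechanism have increments $O(\varepsilon)$ on this ball. They can therefore be estimated with standard deviation $O_k(\varepsilon\lambda^{-1-k/2})$, which matches the scale in Lemma 4.2.

The consumer draws two candidates from $\mathcal M(\widetilde x)$ and uses (3) to choose between them. This gives an approximate simulation whose error varies slowly with the data. The error can then be cancelled by simulating a slightly perturbed private mechanism, and a geometric mixture of successive corrections is exact.

### 4.3 A release for ratio statistics

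**Theorem 4.5 (Optimal exponent for ratios).** *For all sufficiently small $\varepsilon$,*
$$\tfrac1{16}\,\varepsilon^{3/4}\le\Lambda_{\rm ratio}(\varepsilon)\le4\,\varepsilon^{3/4}\ln^3(1/\varepsilon).$$
*The lower bound holds even if only the threshold $t=1$ is considered.*

The release is given in Appendix C. It supplements the noisy counts with a coarse encoding of the total $X+Y$ and a binary tree over nearby values of $X/Y$. We leave open whether a logarithmic factor is necessary.

### 4.4 Small errors and small $\delta$ do not change the exponent

The next two results, proved in Appendix D, concern relaxations of exact simulation and of pure privacy.

**Corollary 4.6.** *Let $0<\varepsilon\le\eta\le1/8$. The least budget with which one release can simulate every $\varepsilon$-DP mechanism on $\mathbb N^k$ to within total variation distance $\eta$ on every dataset is $\Theta_k(\varepsilon\,\eta^{-k/(k+2)})$.*

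An error of order $\varepsilon$ thus saves at most a constant factor. A fixed error can be achieved with a constant multiple of $\varepsilon$, and for two counts that multiple is of order $1/\sqrt\eta$.

**Claim 4.7.** *For each $k$ there is a constant $c_k>0$ such that the following holds for $\varepsilon\le1$. If an $\varepsilon$-universal release is $(\lambda,\delta)$-DP with $\delta\le c_k\varepsilon$, then $\lambda\ge c_k\varepsilon^{2/(k+2)}$.*

In particular, Gaussian noise cannot improve the exponent at such values of $\delta$.

## 5 Numerical illustration

The table evaluates our closed-form bounds for two counts and for a $2\times2$ table ($k=4$). The optimal budget lies between the two rows for each $k$.

| | $\varepsilon=0.01$ | $\varepsilon=0.1$ | $\varepsilon=1$ | $\varepsilon=3$ |
|---|---|---|---|---|
| Lower bound $\Phi_2$ | 0.07 | 0.25 | 1.14 | 3.02 |
| Noisy counts $\lambda_2^{\rm Lap}$ | 0.54 | 1.03 | 2.34 | 4.39 |
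| Lower bound $\Phi_4$ | 0.19 | 0.46 | 1.48 | 3.42 |
| Noisy counts $\lambda_4^{\rm Lap}$ | 1.14 | 1.69 | 3.03 | 5.08 |

At $\varepsilon=1$, noisy counts are within a factor of about two of optimal. For two counts, serving every analyst then costs less than serving three of them by basic composition. The gap widens as $\varepsilon$ decreases. The constant in Theorem 4.4 is large and unoptimized, so noisy counts remain the practical choice at the budgets shown.

## A Universality of noisy counts

Throughout the appendices, $\tau=\tanh(\varepsilon/2)$ and $q=e^{-\lambda}$. For any $\sigma:\mathbb N^k\to\{\pm1\}$, *randomized response on $\sigma$* outputs a sign with mean $\tau\sigma(x)$. It is $\varepsilon$-DP because $(1+\tau)/(1-\tau)=e^\varepsilon$.

### A.1 Proof of Theorem 3.1

Let $\chi(v)=(-1)^{v_1+\dots+v_k}$ and $\rho=\tanh(\lambda/2)^2$. Summing a geometric series gives $\mathbb E\chi(G)=\rho^k$.

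**Necessity.** Simulating randomized response on $\chi$ gives a function $\psi:\mathbb Z^k\to[-1,1]$ with $\mathbb E\psi(x+G)=\tau\chi(x)$ on $\mathbb N^k$. Let $a_n(u)$ be the average of $\chi(x+u)\psi(x+u)$ over $x\in\{0,\dots,n\}^k$. Then $\tau=\mathbb E[\chi(G)a_n(G)]$.

We have $|a_n|\le1$, and $a_n(u)-a_n(0)\to0$ for each fixed $u$. Dominated convergence gives $\tau=\rho^ka_n(0)+o(1)$, so $\tau\le\rho^k$.

**Sufficiency.** Suppose $\rho^k\ge\tau$, which implies $\lambda>\varepsilon$. Let $m_x$ be the densities of an $\varepsilon$-DP mechanism on $\mathbb Z^k$, and put $f_y(x)=m_x(y)$. Since $\lambda>\varepsilon$, identity (2) applies to $f_y$. Since $D1=1$, the function $y\mapsto Df_y(z)$ integrates to one. If it is nonnegative, sampling from it at $z=\widetilde x$ simulates the mechanism.

Using $1+4c_\lambda=1/\rho$, we can write
$$Df_y(z)=\rho^{-k}\,\mathbb E[\chi(V)f_y(z+V)].$$
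Here the coordinates of $V$ are independent. Each equals $0$ with probability $(1+\rho)/2$, and each of $\pm1$ with probability $(1-\rho)/4$. The norm $J=|V|$ is binomial, and it is even with probability $(1+\rho^k)/2$.

Let $J_0$ and $J_1$ have the law of $J$ conditioned on being even and odd, respectively. The binomial ratios $\mathbb P(J=j+1)/\mathbb P(J=j)$ decrease in $j$. Comparing likelihood ratios on the even integers therefore shows that $J_1-1\le J_0\le J_1+1$ in the stochastic order. Under the quantile coupling these inequalities hold almost surely, so $|J_0-J_1|=1$.

Choose a uniformly random ordering of the coordinates and independent uniform signs. For $b\in\{0,1\}$, let $V^b$ carry those signs on the first $J_b$ coordinates and be zero elsewhere. Then $V^0$ and $V^1$ have the two conditional laws of $V$, and $|V^0-V^1|=1$. Hence $f_y(z+V^1)\le e^\varepsilon f_y(z+V^0)$, and
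$$\mathbb E[\chi(V)f_y(z+V)]\ge\left(\frac{1+\rho^k}2-e^\varepsilon\,\frac{1-\rho^k}2\right)\mathbb Ef_y(z+V^0).$$
The factor in parentheses is nonnegative exactly when $\rho^k\ge\tau$. ∎

### A.2 Proof of Theorem 3.2

**Necessity.** It suffices to treat discrete noise, since it simulates continuous noise. The first differences of the mass function of $G_1$ have $\ell_1$ norm $2\tanh(\lambda/2)\le\lambda$. Its second differences have $\ell_1$ norm $4(1-q)^2/(1+q)\le2\lambda^2$.

Let $\beta(x)=\mathbb E\psi(x+G)$ with $0\le\psi\le1$. Its first differences are then bounded by $\lambda$, and its second differences, including mixed ones, by $2\lambda^2$. Summing along a shortest path gives
$$|\beta(P+v)-\beta(P)-\langle\nabla\beta(P),v\rangle|\le2\lambda^2|v|^2, \tag{4}$$
where $\nabla\beta$ is the vector of forward differences.

Let $s=\lceil2\lambda^{-1/3}\rceil$ and $t=(2s+1)/(2s-1)$. Consider
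$$P=(2s+1,2s-1),\qquad P_1=(s,s-1),\qquad P_2=(3s+1,3s-2).$$
The quantity $(2s-1)X-(2s+1)Y$ equals $0$ at $P$ and $1$ at both $P_1$ and $P_2$. Also $s(P_1-P)+(s+1)(P_2-P)=(0,-1)$. By (4),
$$\frac{s\beta(P_1)+(s+1)\beta(P_2)}{2s+1}-\beta(P)\le\frac{\lambda}{2s+1}+2\lambda^2(2s+1)^2=O(\lambda^{4/3}).$$

The test $\varphi(x)=\frac12+\frac14\min(1,\varepsilon|x-P|)$ is $\varepsilon$-DP. If (1) holds for it, the left side above is at least $\frac14\min(1,\varepsilon s)$. Thus $\min(1,\varepsilon\lambda^{-1/3})=O(\lambda^{4/3})$. This fails when $\lambda\le c\varepsilon^{3/5}$ and $c$ is small enough.

**Sufficiency.** Fix $t$ and $\varphi$. Exchanging the coordinates and replacing $\varphi$ by $1-\varphi$ replaces $t$ by $1/t$, and moves the boundary line to the other hypothesis. We may therefore assume $t\le1$, provided we allow both conventions. Partition $\mathbb Z^2$ into $S_+\subseteq\{X\ge tY\}$ and $S_-\subseteq\{X\le tY\}$, with all points of the line in the same part. We need $\beta\ge\varphi$ on $S_+\cap\mathbb N^2$ and $\beta\le\varphi$ on $S_-\cap\mathbb N^2$.

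If $\varphi$ takes the value $0$ or $1$, it is constant and there is nothing to prove. Otherwise $h=\ln(\varphi/(1-\varphi))$ is $\kappa$-Lipschitz with $\kappa=2\varepsilon$. Extend $h$ to $\mathbb R^2$. The function $\gamma(Y)=h(tY,Y)$ is $2\kappa$-Lipschitz, and
$$|h(X,Y)-\gamma(Y)|\le\kappa|X-tY|. \tag{5}$$

Let $s=\lceil\varepsilon^{-1/5}\rceil$. For an integer $Y$, let $d_\pm(Y)$ be the least value of $|X-tY|$ over $(X,Y)\in S_\pm$. Define
$$\underline g(Y)=\gamma(Y)-\min\{4\kappa s^2d_+(Y),\,8\kappa s\},\qquad \overline g(Y)=\gamma(Y)+\min\{4\kappa s^2d_-(Y),\,8\kappa s\}.$$

*Step 1: an affine function fits between these bounds on any $2s+1$ consecutive integers.* Each integer imposes a convex constraint on the two coefficients. By Helly's theorem in the plane, it suffices to treat three integers $Y_1<Y_2<Y_3$. Write $n=Y_3-Y_1\le2s$ and $Y_2=\alpha Y_1+(1-\alpha)Y_3$. The three constraints are compatible if
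$$\underline g(Y_2)\le\alpha\overline g(Y_1)+(1-\alpha)\overline g(Y_3)\quad\text{and}\quad\overline g(Y_2)\ge\alpha\underline g(Y_1)+(1-\alpha)\underline g(Y_3).$$
We prove the first inequality. The second follows by exchanging the roles of $S_+$ and $S_-$. The Lipschitz bound gives
$$|\gamma(Y_2)-\alpha\gamma(Y_1)-(1-\alpha)\gamma(Y_3)|\le4\kappa n\alpha(1-\alpha)\le8\kappa s\,\alpha(1-\alpha)\le2\kappa s.$$
If one of the three minima in the inequality equals $8\kappa s$, its weighted contribution covers this discrepancy. Otherwise the three minima contribute
$$4\kappa s^2\big(d_+(Y_2)+\alpha d_-(Y_1)+(1-\alpha)d_-(Y_3)\big)=4\kappa s^2\big(X_2-\alpha X_1-(1-\alpha)X_3\big),$$
where the integers $X_i$ attain the three distances. The expression in parentheses is a multiple of $1/n$. It is positive, since the line does not meet both $S_+$ and $S_-$. So the contribution is at least $4\kappa s^2/n\ge2\kappa s$, as required.

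*Step 2: joining the affine functions.* Let $A_j$ be the function obtained for $[(j-1)s,(j+1)s]$. It is within $8\kappa s$ of $\gamma$ at the integers of that interval. Hence its slope is $O(\kappa)$, and $|A_{j+1}-A_j|\le16\kappa s$ on $[js,(j+1)s]$. On the latter interval set
$$g(Y)=A_j(Y)+\big(A_{j+1}(Y)-A_j(Y)\big)(3u^2-2u^3),\qquad u=Y/s-j.$$
Then $g$ is continuously differentiable, with $|g'|=O(\kappa)$ and, between the knots, $|g''|=O(\kappa/s)$. It is a convex combination of $A_j$ and $A_{j+1}$, so $\underline g\le g\le\overline g$ on $\mathbb Z$.

Put $\mu=4\kappa s^2+\kappa$ and $f(X,Y)=g(Y)+\mu(X-tY)$. By (5), $f\ge h$ on $S_+$ and $f\le h$ on $S_-$. Hence $\beta=F(f)$ satisfies the required inequalities, where $F(u)=1/(1+e^{-u})$.

*Step 3: realizing $\beta$ from the noisy counts.* The first four derivatives of $F$ are $O(F)$, and $F(u+v)\le e^{|v|}F(u)$. Both first derivatives of $f$ are $O(\varepsilon^{3/5})$. Its only nonzero second derivative is $g''=O(\varepsilon^{6/5})$. Therefore
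$$|\partial_X^2\beta|+|\partial_Y^2\beta|=O(\varepsilon^{6/5})\,\beta,\qquad|\partial_X^2\partial_Y^2\beta|=O(\varepsilon^{12/5})\,\beta.$$
A second difference is an average of second derivatives within unit distance, over which $\beta$ changes by a bounded factor. With $\zeta=\varepsilon^{6/5}/\lambda^2$, this gives $|D\beta-\beta|=O(\zeta+\zeta^2)\,\beta$.

So $D\beta\ge0$ when $\lambda\ge C\varepsilon^{3/5}$ and $C$ is large enough. The same argument for $1-\beta=F(-f)$ gives $D\beta\le1$. By (2), $\psi=D\beta$ is the required test.

For continuous noise, take $\psi=(I-\lambda^{-2}\partial_X^2)(I-\lambda^{-2}\partial_Y^2)\beta$, as in [5]. The same bounds give $0\le\psi\le1$ almost everywhere. Integrating by parts twice in each variable shows that the expectation of $\psi$ at the noisy counts is $\beta(x)$. ∎

## B The optimal budget

### B.1 Proof of Lemma 4.2

Let $u_x$ be the densities of $\mathcal U$, and let $Q=\{0,2,\dots,2n-2\}\times\{0,\dots,n-1\}^{k-1}$. For $x\in Q$ put $d_x=u_x-u_{x+e_1}$ and $v_x=u_x+u_{x+e_1}$.

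Choose independent uniform signs $\sigma(x)$ for $x\in Q$. Set $\sigma(x+e_1)=-\sigma(x)$, and extend $\sigma$ arbitrarily. For every choice of signs, the hypothesis gives $2an^k\le\int|\sum_{x\in Q}\sigma(x)d_x|$. Averaging over the signs and applying Cauchy–Schwarz yields
$$2an^k\le\int\Big(\sum_{x\in Q}d_x^2\Big)^{1/2}. \tag{6}$$

Privacy gives $|d_x|\le\frac{1-q}{1+q}v_x$ and $v_{x'}\ge q^{|x-x'|}v_x$. The sum $\sum_{x'\in Q}q^{|x-x'|}$ is smallest when $x$ is a corner of $Q$. Thus, pointwise,
$$\sum_{x\in Q}v_x\ge A_n\max_{x\in Q}v_x,\qquad A_n=\Big(\sum_{i=0}^{n-1}q^{2i}\Big)\Big(\sum_{i=0}^{n-1}q^i\Big)^{k-1}.$$
It follows that $(\sum v_x^2)^{1/2}\le A_n^{-1/2}\sum v_x$. Since $\int\sum v_x=2n^k$, inequality (6) gives $a\le\frac{1-q}{1+q}A_n^{-1/2}$. Letting $n\to\infty$, we obtain $a\le(1-q)^{(k+2)/2}/\sqrt{1+q}$. ∎

### B.2 Proof of Theorem 4.4

A direct calculation gives $\mathbb Ee^{\lambda|G_1|/2}=(1+\sqrt q)^2/(1+q)\le2$. Jensen's and Markov's inequalities then show that, for $0\le\kappa\le\lambda/(4k)$ and any $r>0$,
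$$\mathbb Ee^{\kappa|G|}\le2,\qquad\mathbb E\big[e^{\kappa|G|}\mathbf 1[|G|>r]\big]\le2^ke^{-\lambda r/4}. \tag{7}$$

Now take $\kappa=5\varepsilon$ and $r=\lceil32k/\lambda\rceil\le33k/\lambda$. Since $\varepsilon=(10^{-4}\lambda)^{(k+2)/2}$, we have $\kappa r\le1/20$. So (7) applies, and its second bound is at most $10^{-3}$. The number of points in $B(z)$ satisfies
$$|B|\le\sum_{u\in\mathbb Z^k}e^{\lambda(2r-|u|)/66}\le e^k(1+132/\lambda)^k\le(400/\lambda)^k.$$
Define $p=800k|B|\kappa^2/\lambda^2$. Then
$$kp\le2\cdot10^4\,k^2\,400^k\,10^{-4(k+2)}\le10^{-5}. \tag{8}$$

**Lemma B.1 (Approximate simulation).** *Let $m_x$ be the densities of a $\kappa$-DP mechanism on $\mathbb Z^k$. Some post-processing of NoisedEdges$_\lambda$ has densities $m_x+E_x$ such that, pointwise and for all $x\sim x'$,*
$$|E_x|\le m_x/30,\qquad|E_x-E_{x'}|\le\kappa\,m_x/30.$$

*Proof.* Let $w(u)=\min\{1,\max\{0,2-|u|/r\}\}$. For $z\in\mathbb Z^k$ and an output $y$, define
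$$h_{z,y}(v)=w(v-z)\left(\frac{m_v(y)}{m_z(y)}-1\right).$$
This function vanishes when $|v-z|\ge2r$. On $B(z)$, its second factor is at most $e^{2\kappa r}-1\le3\kappa r$ in absolute value, and changes by at most $e^{2\kappa r}(e^\kappa-1)\le2\kappa$ along an edge. Since $w$ is $(1/r)$-Lipschitz, $h_{z,y}$ is $5\kappa$-Lipschitz on $\mathbb Z^k$ and is bounded by $3\kappa r$.

Given $\widetilde x=z$, the consumer draws $y$ and $y'$ independently from $m_z$, and forms $g=h_{z,y}-h_{z,y'}$. She outputs $y$ with probability $\frac12(1+\operatorname{clip}\langle g,W\rangle)$, and $y'$ otherwise.

Fix $z,y,y'$. By (3), $\langle g,W\rangle=g(x)+N$, where $N$ is symmetric and its law does not depend on $x$. At most $k|B|$ edges contribute to $N$, each with variance at most $2(10\kappa)^2/\lambda^2$. Chebyshev's inequality gives $\mathbb P(|N|>1/2)\le p$.

Let $\Psi(u)=u-\mathbb E\operatorname{clip}(u+N)$. Symmetry gives $\Psi(0)=0$. The map $u\mapsto u-\operatorname{clip}(u+N)$ is $1$-Lipschitz, and it is constant on $[-\frac12,\frac12]$ whenever $|N|\le\frac12$. Hence $\Psi$ is $p$-Lipschitz on that interval.

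Put $b_{z,y}(x)=\mathbb E_{y'}\Psi(g(x))$, where both $\Psi$ and $g$ depend on $y'$. Since $|g|\le6\kappa r\le\frac12$, we have
$$|b_{z,y}(x)|\le6p\kappa r,\qquad|b_{z,y}(x)-b_{z,y}(x')|\le10p\kappa\quad\text{for }x\sim x'. \tag{9}$$

Exchanging $y$ and $y'$ negates $g$, and $\mathbb E_{y'}h_{z,y'}(x)=0$. The output density given $\widetilde x=z$ is therefore
$$m_z(y)\big(1+h_{z,y}(x)-b_{z,y}(x)\big).$$
Let $K$ be the mass function of $G$, and suppress $y$ from the notation. Averaging over $z$ gives the density $m_x+E^{(1)}_x-E^{(2)}_x$, where
$$E^{(1)}_x=\mathbb E\big[(1-w(G))(m_{x+G}-m_x)\big],\qquad E^{(2)}_x=\sum_zK(z-x)\,m_z\,b_z(x).$$

For the first term, $1-w(G)$ vanishes unless $|G|>r$. Also $|m_v-m_{v'}|\le2\kappa m_v$ for $v\sim v'$. By (7),
$$|E^{(1)}_x|\le10^{-3}m_x,\qquad|E^{(1)}_x-E^{(1)}_{x'}|\le4\cdot10^{-3}\kappa\,m_x.$$

For the second term, (7) gives $\sum_zK(z-x)m_z\le2m_x$. Also $|K(z-x)-K(z-x')|\le2\lambda K(z-x)$. By (9),
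$$|E^{(2)}_x|\le12p\kappa r\,m_x\le p\,m_x,\qquad|E^{(2)}_x-E^{(2)}_{x'}|\le(20+24\lambda r)\,p\kappa\,m_x\le812\,kp\,\kappa\,m_x.$$
Adding the bounds and using (8) proves the lemma. ∎

**Removing the error.** Let $m_x$ now be the densities of an $\varepsilon$-DP mechanism on $\mathbb Z^k$. Call a family of functions $H=(H_x)$ *$a$-small* if each $H_x$ integrates to zero and
$$|H_x|\le a\,m_x,\qquad|H_x-H_{x'}|\le a\,\varepsilon\,m_x\quad\text{for all }x\sim x'.$$
If $H$ is $\frac12$-small, then $m'=m+H$ is a family of probability densities between $m/2$ and $3m/2$. Moreover,
$$|m'_x-m'_{x'}|\le(2\varepsilon+\varepsilon/2)\,m_x\le\kappa\,m'_x,$$
so $m'$ is $\kappa$-DP. Lemma B.1 gives a post-processing with densities $m+H+E$. Since $m'\le3m/2$ and $\kappa=5\varepsilon$, the error $E$ is $\frac14$-small.

Start with $H^0=0$. Given a $\frac12$-small $H^j$, let $R_j$ be this post-processing, and let $E^j$ be its error. Set $H^{j+1}=-2E^j$, which is again $\frac12$-small. The consumer picks $j\ge0$ with probability $2^{-j-1}$ and applies $R_j$. Her output has densities
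$$\sum_{j\ge0}2^{-j-1}\Big(m+H^j-\tfrac12H^{j+1}\Big)=m,$$
because the sum telescopes and $|H^j|\le m/2$. ∎

### B.3 Proof of Theorem 4.1

An $\varepsilon$-universal release simulates randomized response on every $\sigma$. Lemma 4.2 with $a=\tau$ gives $\lambda\ge\Phi_k(\varepsilon)$.

Next let $b=\tau^{1/(2k)}$. Then $1-\tau^{2/(k+2)}\le1-b^4\le4(1-b)$. By Theorem 3.1,
$$\Lambda_k(\varepsilon)\le\lambda_k^{\rm Lap}(\varepsilon)=\ln\frac{1+b}{1-b}\le\Phi_k(\varepsilon)+\ln8.$$

Finally, $\tau\ge\min(1,\varepsilon)/3$, so $\Phi_k(\varepsilon)\ge\min(1,\varepsilon^{2/(k+2)})/3$. If $\varepsilon^{2/(k+2)}\le10^{-4}$, then Claim 4.3 and Theorem 4.4 give $\Lambda_k(\varepsilon)\le6\cdot10^4\,\Phi_k(\varepsilon)$. Otherwise $\Phi_k(\varepsilon)\ge10^{-4}/3$, and $\Phi_k(\varepsilon)+\ln8$ is itself at most an absolute constant times $\Phi_k(\varepsilon)$. ∎

## C The optimal exponent for ratios

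This appendix proves Theorem 4.5. Throughout, $s=\lceil\varepsilon^{-1/4}\rceil\le2\varepsilon^{-1/4}$.

### C.1 Lower bound

Let $\mathcal U$ be $\lambda$-DP and satisfy Definition 2.3 for $t=1$. Put $a=\varepsilon s/4\le1/2$. Given $\sigma:\mathbb N\to\{\pm1\}$, let $f$ interpolate the values $f(js)=a\sigma(j)$ linearly. The test $\varphi(X,Y)=(1+f(Y))/2$ takes values in $[\frac14,\frac34]$ and has increments at most $\varepsilon/4$, so it is $\varepsilon$-DP.

Let $\beta$ satisfy (1), and put $P_j=(js,js)$. Then
$$\beta(P_j)\le\varphi(P_j)=\varphi(P_j+e_1)\le\beta(P_j+e_1)\le\beta(P_j)+\lambda,$$
where the last step uses the privacy of $\mathcal U$. Hence $\sigma(j)(2\beta(P_j)-1)\ge a-2\lambda$ for every $j$.

If $\lambda\ge a/4$, then $\lambda\ge\varepsilon^{3/4}/16$. Otherwise, apply Lemma 4.2 with $k=1$ to the mechanism $j\mapsto\mathcal U(P_j)$, which is $2s\lambda$-DP. It gives $(2s\lambda)^{3/2}\ge a/2\ge\varepsilon^{3/4}/8$. So $\lambda\ge\varepsilon^{1/2}/(8s)\ge\varepsilon^{3/4}/16$ in this case too. ∎

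### C.2 Upper bound

Let $L=\ln(1/\varepsilon)$, $\lambda=\varepsilon^{3/4}L^3$ and $r=\lceil\varepsilon^{-3/4}\rceil$. All estimates below hold for sufficiently small $\varepsilon$, uniformly in the dataset, the threshold and the test.

**The release.** Publish the projection $z$ of $x+G$ onto $\mathbb N^2$, so that $|z-x|\le|G|$. Let $B=\{v\in\mathbb N^2:|v-z|\le r\}$. Sort the points of $B$ by ratio, reading $0/0$ as $0$ and $X/0$ as $\infty$ for $X>0$. Place them at the leaves of a balanced binary tree with $d=O(L)$ levels. For every $t$, the set $B\cap\{X>tY\}$ is a suffix of this order, and hence a disjoint union of at most $d$ nodes.

Then publish the following statistics, each with independent $\mathrm{Lap}(1/\lambda)$ noise:

1. the counts $X$ and $Y$;
2. the values $\min\{s,\max\{0,X+Y-js\}\}$, for the $O(r/s)$ integers $j$ for which this function is not constant on $B$;
3. the values $\mathbf 1[x\in I]/(2d)$, for all nodes $I$ of the tree.

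For fixed $z$, each group has $\ell_1$ sensitivity at most one on all of $\mathbb N^2$. The release is therefore $4\lambda$-DP.

**The consumer's test.** Fix $t$ and a nonconstant $\varepsilon$-DP test $\varphi$. Let $\omega=\min(\varphi,1-\varphi)$, which is positive. Privacy gives
$$\omega(v')\le e^{\varepsilon|v-v'|}\omega(v),\qquad|\varphi(v')-\varphi(v)|\le(e^{\varepsilon|v-v'|}-1)\,\omega(v). \tag{10}$$
Since $\varepsilon r\to0$, the function $h(v)=(\varphi(v)-\varphi(z))/\omega(z)$ is $\kappa$-Lipschitz on $B$ with $\kappa=2\varepsilon$, and $|h|\le1/4$ there. Extend $h$ from $B$ to $\mathbb R^2$.

Put $\theta=t/(1+t)$ and $S=X+Y$, so that $X>tY$ is equivalent to $X>\theta S$. The function $S\mapsto h(\theta S,(1-\theta)S)$ is $\kappa$-Lipschitz. Let $g$ interpolate it linearly between multiples of $s$. Then
$$|h(X,Y)-g(S)|\le2\kappa|X-\theta S|+\kappa s.$$
Define
$$f(X,Y)=g(S)+2\kappa(X-\theta S)+\kappa(s+1)\big(2\cdot\mathbf 1[X>tY]-1\big).$$
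Then $f\ge h+\kappa$ where $X>tY$, and $f\le h-\kappa$ elsewhere.

On $B$, the function $f$ is a constant plus a linear combination of the statistics listed above. The coefficients are $O(\kappa)$ in the first two groups. In the third group at most $d$ coefficients are nonzero, and each is $O(\kappa sd)$. The sum of their squares is thus
$$O\big(\kappa^2(r/s+s^2d^3)\big)=O(\varepsilon^{3/2}L^3).$$
Let $T$ be the same affine combination of the noisy statistics. The consumer rejects with probability
$$\psi=\varphi(z)+\omega(z)\operatorname{clip}(T)\in[0,1].$$

**Its error probabilities.** Fix $z$ and suppose $x\in B$. Then $T=f(x)+N$, where $N$ is a sum of independent Laplace variables whose scales $b_i$ satisfy $\sum b_i^2=O(L^{-3})$. Hence
$$\mathbb Ee^{8LN}=\prod_i(1-64L^2b_i^2)^{-1}\le2,$$
and $\mathbb P(|N|>1/2)\le4\varepsilon^4$. By the symmetry of $N$, it follows that $|\mathbb E\operatorname{clip}(u+N)-u|\le8\varepsilon^4$ for $|u|\le1/2$.

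Suppose $X>tY$. Since clipping is monotone, $\mathbb E[\operatorname{clip}(T)\mid z]\ge h(x)+\kappa-8\varepsilon^4\ge h(x)+\varepsilon$. Therefore, when $x\in B$,
$$\mathbb E[\psi\mid z]\ge\varphi(x)+\varepsilon\,\omega(z)\ge\varphi(x)+\varepsilon\,\omega(x)/2.$$

If $x\notin B$, then $|G|>r$, and (10) gives $|\psi-\varphi(x)|\le2e^{\varepsilon|G|}\omega(x)$. By (7), $\mathbb E[e^{\varepsilon|G|}\mathbf 1[|G|>r]]\le4e^{-L^3/4}=o(\varepsilon)$. Averaging over $z$, we obtain
$$\beta(x)-\varphi(x)\ge\omega(x)\big(\varepsilon/2-o(\varepsilon)\big)\ge0.$$
When $X\le tY$, the same argument with $f\le h-\kappa$ gives $\beta(x)\le\varphi(x)$. ∎

## D Missing proofs

### D.1 Proof of Claim 2.4

Let $[a,b]\subset(0,\infty)$ contain every ratio in the support of the prior. Let $\mathcal M$ be an $\varepsilon$-DP estimator. Projecting its output onto $[a,b]$ does not increase its loss, so assume that it takes values there. With $\ell'$ denoting the right derivative,
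$$\ell(x,y)=\ell(x,a)+\int_a^b\ell'(x,t)\,\mathbf 1[y>t]\,dt\qquad\text{for }y\in[a,b].$$

Let $\Gamma(t)$ be the posterior mean of $\ell'(x,t)$ given the release. For each $t$, take $\psi_t$ satisfying (1) for the test $\varphi(x)=\mathbb P(\mathcal M(x)>t)$. The derivative $\ell'(x,t)$ is nonnegative when $X\le tY$ and nonpositive otherwise. Taking expectations over the prior as well, we get
$$\mathbb E\big[\ell'(x,t)\mathbf 1[\mathcal M(x)>t]\big]\ge\mathbb E[\Gamma(t)\psi_t]\ge\mathbb E\big[\Gamma(t)\mathbf 1[\Gamma(t)<0]\big].$$

Let $\widetilde Z=\inf\{t\in[a,b]:\Gamma(t)\ge0\}$, with $\widetilde Z=b$ if this set is empty. Since $\Gamma$ is nondecreasing, $\mathbf 1[\widetilde Z>t]=\mathbf 1[\Gamma(t)<0]$ for almost every $t\in[a,b]$. Integrating over $t$ shows that $\widetilde Z$ has expected loss at most that of $\mathcal M$. ∎

### D.2 Proof of Corollary 4.6

**Lower bound.** Let $s=\lceil16\eta/\varepsilon\rceil\le17\eta/\varepsilon$. Given $\sigma:\mathbb N^k\to\{\pm1\}$, set $f(sj)=4\eta\sigma(j)$. This function is $(\varepsilon/2)$-Lipschitz on $s\mathbb N^k$. Extend it to $\mathbb N^k$ and truncate it to $[-\frac12,\frac12]$. A sign with mean $f(x)$ is then $\varepsilon$-DP.

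A simulation within total variation distance $\eta$ changes the mean by at most $2\eta$. So Lemma 4.2 applies with $a=2\eta$ to the $s\lambda$-DP mechanism $j\mapsto\mathcal U(sj)$. It gives $s\lambda\ge\eta^{2/(k+2)}$, and hence $\lambda\ge\varepsilon\eta^{-k/(k+2)}/17$.

**Upper bound.** Let $s=\lceil\eta/(k\varepsilon)\rceil$, so that $s\varepsilon\le2\eta$. Round each coordinate of $x/s$ independently and without bias to an adjacent integer, and call the result $J$. By Theorem 4.1, there is a $2\eta$-universal release with budget $\lambda'=O_k(\eta^{2/(k+2)})$. Publish its output on $J$.

For any $\varepsilon$-DP mechanism $\mathcal M$, the mechanism $j\mapsto\mathcal M(sj)$ is $2\eta$-DP. The consumer can therefore sample $\mathcal M(sJ)$. Since $|sJ-x|\le k(s-1)\le\eta/\varepsilon$, this is within total variation distance $\eta$ of $\mathcal M(x)$.

To check privacy for $x$ and $x+e_i$, condition on the other coordinates of $J$. The two output densities are then mixtures of the same two neighboring densities, with weights that differ by $1/s$. Their ratio is at most $1+(e^{\lambda'}-1)/s$. The budget is thus $O_k(\lambda'/s)=O_k(\varepsilon\eta^{-k/(k+2)})$. ∎

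### D.3 Proof of Claim 4.7

We may assume $0<\lambda\le1$. Follow Appendix B.1 with $a=\tau$ and $n=\lceil1/\lambda\rceil$, taking densities with respect to any common dominating measure. Inequality (6) still holds, since its proof did not use privacy.

For $x\in Q$ and $x'=x+e_1$,
$$|d_x|\le(e^\lambda-1)u_x+(u_x-e^\lambda u_{x'})_++(u_{x'}-e^\lambda u_x)_+.$$
The last two terms each integrate to at most $\delta$. Since $\lambda|x|=O_k(1)$, group privacy gives $\int(u_x-e^{\lambda|x|}u_0)_+=O_k(\delta/\lambda)$. Hence $|d_x|\le O_k(\lambda)u_0+E_x$, where $E_x\ge0$ and $\int E_x=O_k(\delta)$.

The triangle inequality in (6) now gives $\tau n^k=O_k(\lambda n^{k/2}+\delta n^k)$. Therefore $\varepsilon=O_k(\lambda^{(k+2)/2}+\delta)$, which proves the claim for a sufficiently small $c_k$. ∎
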